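\documentclass[10pt]{article}
\usepackage{fullpage,times,amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\II}{\mathbb{I}}
\newcommand{\Sph}{\mathbb{S}^{d-1}}
\newcommand{\Fcal}{\mathcal{F}}
\newcommand{\Gcal}{\mathcal{G}}
\newcommand{\nbr}[1]{\left\|#1\right\|}

\title{Counting Active Units:\\ A Short Proof that Diverse Networks Learn Their Targets}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Gradient methods stop where the gradient is small, and for a non-convex loss this need not mean that the loss is small. A theorem of Xie, Liang and Song says that it does for one-hidden-layer ReLU networks with diverse units. Their argument uses spherical harmonics, matrix concentration, U-statistics and a Stolarsky identity. How much of this is needed?

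We give a proof that uses none of it. In the range covered by the theorem, the squared smallest singular value of the extended feature matrix equals, within a factor of nine, the least number of units active on a training input. Diversity is used only to bound this count. The printed statements are degenerate: their size conditions conflict with their spectral assumption, and one probability bound is negative. We obtain their conclusions from weaker hypotheses that can be satisfied, with explicit constants and probability close to one. The guarantee for most weights holds for all of them simultaneously. The guarantee in terms of $L_2$ discrepancy holds for each fixed choice of weights, and we show that it cannot be made simultaneous.
\end{abstract}

\section{Introduction}

A ReLU network with one hidden layer and its training loss are given by
\[
 f(x)=\sum_{k=1}^n v_k\sigma(w_k^\top x),\qquad L=\frac1{2m}\sum_{l=1}^m\bigl(f(x_l)-y_l\bigr)^2 .
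\]
Although $L$ is not convex in the weights, Xie, Liang and Song~\cite{XLS} state that it is bounded by a multiple of its squared gradient norm whenever the directions of the $w_k$ are well spread. They explain this by comparing the network with an ideal one of infinite width. Is the comparison necessary? Which property of diverse weights does the work?

In this paper we show that it suffices for each input to activate a constant fraction of the units. The proof has three steps.
\begin{itemize}
\item The hypotheses of~\cite{XLS} force the input dimension to exceed the sample size, so the data matrix is well conditioned.
\item The gradient of each unit then controls the residuals on which that unit is active. Summing over units counts each residual once for every unit it activates.
\item For most weights every point of the sphere activates a tenth of the units. For any weights of small discrepancy, all but a tiny fraction of the points do.
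\end{itemize}
A separate argument, which the main theorems do not need, extends the simultaneous guarantee to sample sizes nearly quadratic in the dimension.

\section{Related work}

Soudry and Carmon~\cite{SC} used the rank of the Jacobian to rule out bad stationary points, and~\cite{XLS} made this approach quantitative. The quantity involved is now known as the smallest eigenvalue of the neural tangent kernel.

The simplest general bounds we know have two stages. They bound the infinite-width kernel by a Hermite or spherical harmonic expansion, and then pass to finite width by matrix concentration~\cite{OS,NMM,KMM}. Montanari and Zhong~\cite{MZ} reach a nearly optimal number of parameters. These results cover more dimensions than ours. However, they concern random weights drawn independently of the data. The statements of~\cite{XLS} concern a whole set of weights at once, or arbitrary weights of small discrepancy. Our main proof treats both and omits both stages. That the singular value bound of~\cite{XLS} requires high dimension was already noted in~\cite{KMM}.

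The work closest to ours is that of Dana, Pillaud-Vivien and Bach~\cite{DPB}. To prove convergence of gradient flow on nearly orthogonal data, they bound the gradient below by the conditioning of the data times a weighted count of active units. Our Lemma~\ref{lem:count} is essentially their inequality. It is a case of Schur's bound for entrywise products~\cite{Schur}, which is also used in~\cite{OS,NMM,KMM}. Our contribution is to show that it suffices for the theorems of~\cite{XLS}, by connecting the count to diversity. The sign-flipping in Lemma~\ref{lem:most} goes back to Wendel~\cite{Wendel} and Cover~\cite{Cover}. Inequality~\eqref{eq:frame} is a relative of the bound on cap discrepancy by the frame potential in~\cite{BB}.

\section{Problem setting and preliminaries}

We use the setting of~\cite{XLS}. The examples $(x_l,y_l)_{l\le m}$ are i.i.d., with $m\ge2$, $x_l$ uniform on $\Sph$ and $|y_l|\le Y$. Let $X=[x_1,\dots,x_m]\in\RR^{d\times m}$. We take $\sigma(t)=\max\{t,0\}$, $\sigma'(t)=\II[t>0]$ and $v\in\{\pm1\}^n$. The weights $W=(w_1,\dots,w_n)$ range over
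\[
 \Fcal_W=\Bigl\{W:\sum_k\nbr{w_k}\le C_W\Bigr\},
\]
which carries normalized Lebesgue measure. Write $u_k=w_k/\nbr{w_k}$ and $\nabla L=\partial L/\partial W$. The number of units active on $x$ is
\[
 N_W(x)=\#\{k:w_k^\top x>0\}.
\]
Confidence parameters satisfy $0<\delta,\delta'\le1/2$.\footnote{For larger values, use $1/2$ instead. The Rademacher bound in~\cite{XLS} needs the same convention, since it has a term independent of $\delta$.} The goal is the following pair of bounds, with a small factor $K$:
\begin{equation}\label{eq:goal}
 L\le K\nbr{\nabla L}^2,\qquad
 \frac12\EE\bigl(f(x)-y\bigr)^2\le K\nbr{\nabla L}^2+6(C_W+Y)^2\sqrt{\frac1m\log\frac1\delta}.
\end{equation}

\subsection{First order condition}

The extended feature matrix $D\in\RR^{nd\times m}$ has the vector $v_k\sigma'(w_k^\top x_l)x_l$ as its $(k,l)$ block. With $r_l=(f(x_l)-y_l)/m$ we have $\nabla L=Dr$ and $\nbr r^2=2L/m$. Writing $s_m(M)=\min_{\nbr z=1}\nbr{Mz}$ for a matrix with $m$ columns, we get
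\begin{equation}\label{eq:first}
 L\le\frac{m}{2s_m(D)^2}\nbr{\nabla L}^2 .
\end{equation}

\subsection{Spectrum of the activation kernel}

The kernel is needed only to translate the hypotheses of~\cite{XLS}. Let $\gamma_1\ge\gamma_2\ge\dots\ge0$ be the eigenvalues of $g(x,x')=\EE_u[\sigma'(u^\top x)\sigma'(u^\top x')]\,x^\top x'$, where $u,x,x'$ are uniform on $\Sph$. Their sum is $\EE g(x,x)=1/2$. If $\EE\phi(x)^2=1$, then Cauchy--Schwarz and $\EE xx^\top=I/d$ give
\[
 \EE\, g(x,x')\phi(x)\phi(x')=\EE_u\nbr{\EE_x\,\phi(x)\sigma'(u^\top x)x}^2\le\frac1d\,\EE\,\phi(x)^2\sigma'(u^\top x)=\frac1{2d}.
\]
Hence $1/\gamma_m\ge2\max\{m,d\}$. The standing assumption of~\cite{XLS} is $\gamma_m\ge am^{-\beta}$, for a constant $a>0$ and an exponent $\beta\in(0,1)$. It therefore implies
\begin{equation}\label{eq:beta}
 m^\beta\ge2a\max\{m,d\}.
\end{equation}

\subsection{Weight discrepancy}

For weights with nonzero units, the $L_2$ discrepancy is $L_2(W)=(\EE\,\Delta(x,x')^2)^{1/2}$, where
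\[
 \Delta(x,x')=\frac1n\sum_k\II[u_k^\top x\ge0,\ u_k^\top x'\ge0]-\Pr_u[u^\top x\ge0,\ u^\top x'\ge0].
\]
Here $x,x'$ are independent and uniform on $\Sph$. Standard Gaussian vectors give the same value.

\subsection{Standard inequalities}

We use four textbook facts.
\begin{enumerate}
\item[(F1)] If changing one of $n$ independent variables changes $F$ by at most $b$, then each of the events $F-\EE F\ge t$ and $F-\EE F\le-t$ has probability at most $e^{-2t^2/(nb^2)}$~\cite{BLM}.
\item[(F2)] A $\sqrt\lambda$-Lipschitz function $F$ of a standard Gaussian vector satisfies $\Pr[F\le\EE F-t]\le e^{-t^2/(2\lambda)}$~\cite{BLM}.
\item[(F3)] With probability at least $1-2e^{-t^2/2}$, all singular values of a $d\times m$ standard Gaussian matrix, $d\ge m$, lie within $\sqrt m+t$ of $\sqrt d$~\cite[Corollary 5.35]{V}.
\item[(F4)] Let $\mathcal R(\mathcal H)=\EE\sup_{h\in\mathcal H}\frac1m\sum_l\epsilon_lh(x_l,y_l)$, with independent uniform signs $\epsilon_l$. If the functions take values in $[0,b]$, then with probability at least $1-\delta$ every mean exceeds its sample mean by at most $2\mathcal R(\mathcal H)+b\sqrt{\log(1/\delta)/(2m)}$. For any class, applying a $B$-Lipschitz map to each value $h(x_l,y_l)$ multiplies $\mathcal R$ by at most $B$~\cite{MRT}.
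\end{enumerate}

\section{Main results}

Theorems 1 and 2 of~\cite{XLS} make the following assertions for large $n$ and $d$, with an unspecified constant in place of the $6$ in~\eqref{eq:goal}.
\begin{enumerate}
\item[(A)] If $n,d=\tilde\Omega(m^\beta)$, there is a set of weights of measure $1-\delta'$ such that, with probability at least $1-cm^{-\log m}-\delta$, the bounds~\eqref{eq:goal} hold with $K=c$ for all $W$ in the set and all $v$.
\item[(B)] With probability at least $1-me^{-m\gamma_m/8}-2m^2e^{-4\log^2d}-\delta$, they hold with $K=cm^\beta/n$ for all $v$ whenever $L_2(W)=\tilde O(n^{-\xi}d^{-\eta})$, where $\xi,\eta>0$ and $m^\beta$ is dominated by each of $d^{(1+\eta)/2}n^{\xi/2}m^{1/4}$, $\sqrt{dm}$ and $n^\xi d^{1/2+\eta}$.
\end{enumerate}
Read literally, both are true for empty reasons. For fixed $a$ and $\beta<1$, inequality~\eqref{eq:beta} bounds $m$, so a large $c$ makes the probability in (A) negative. It also rules out $d\ge Cm^\beta$ for large $C$. The probability in (B) is always negative, because $m\gamma_m\le1/2$. We do not count this as a proof. The theorems below keep only consequences of the original hypotheses that are consistent with one another, and they assume nothing about the spectrum.

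\begin{theorem}[Main, simplified]\label{thm:main}
Let $d\ge16m$ and $n\ge\max\{100d,\,16\log(1/\delta')\}$. The set
\[
 \Gcal_W=\{W\in\Fcal_W:\ N_W(x)\ge n/10\ \text{ for all }x\in\Sph\}
\]
has measure at least $1-\delta'$. With probability at least $1-2e^{-d/32}-\delta$, the bounds~\eqref{eq:goal} hold with $K=45m/n$ simultaneously for all $W\in\Gcal_W$ and $v\in\{\pm1\}^n$.
\end{theorem}

\paragraph{Remark 1.} This contains (A), with its order of quantifiers. By~\eqref{eq:beta}, $d\ge8m^\beta/a$ implies $d\ge16m$, and $n\ge50m^\beta/a$ implies $n\ge100d$. The notation $\tilde\Omega$ includes the factor $\log(1/\delta')$. Finally, $K\le1$ and $2e^{-d/32}\le2e^{-m/2}\le cm^{-\log m}$.

\begin{theorem}[Main, general]\label{thm:general}
Let $d\ge16m$ and let $n$ be arbitrary. Fix $W\in\Fcal_W$ with nonzero units, and put
\[
 p(W)=\exp\left(-\frac{1}{50\,(1/d+2\pi L_2(W))}\right).
\]
With probability at least $1-2e^{-d/32}-m\,p(W)-\delta$, the bounds~\eqref{eq:goal} hold with $K=45m/n$ for all $v\in\{\pm1\}^n$.
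\end{theorem}

\paragraph{Remark 2.} Only one of the three size conditions in (B) is needed. By~\eqref{eq:beta}, $m^\beta\le\frac a2\sqrt{dm}$ implies $d\ge16m$, and $K\le\frac{45}{2a}m^\beta/n$. For large $d$, the polynomial bound on the discrepancy gives $L_2(W)\le1/(2600\log^2d)$, and we also have $d\ge400\log^2d$. Then
\[
 2e^{-d/32}+m\,p(W)\le(m+2)e^{-4\log^2d}\le2m^2e^{-4\log^2d}.
\]
Each such $W$ thus satisfies the conclusion of (B) with the term $me^{-m\gamma_m/8}$ deleted from the failure probability.

\paragraph{Remark 3.} Once that term is deleted, $W$ must be fixed before the data are drawn; Section~\ref{sec:quant} gives a counterexample otherwise. The U-statistic inequality in the original proof also applies only to a fixed $W$. Weights that depend on the data are covered by Theorems~\ref{thm:main} and~\ref{thm:sv}.

\section{Analysis roadmap}

Both theorems follow from~\eqref{eq:first} and a two-sided estimate of $s_m(D)$.

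\begin{theorem}[Smallest singular value]\label{thm:sv}
Let $d\ge16m$. With probability at least $1-2e^{-d/32}$, for all $W$ and $v$,
\[
 \frac19\min_lN_W(x_l)\le s_m(D)^2\le\min_lN_W(x_l).
\]
\end{theorem}

When all counts are at least $n/10$, we get $s_m(D)^2\ge n/90\ge nm\gamma_m/45$. Up to a constant this is the leading term of~\cite[Theorem 3]{XLS}, and no error terms are subtracted. One of the error terms there has order $n\sqrt{m/d}$, while the leading term is at most $n/4$. So that bound, too, is confined to $d$ of order at least $m$.

\paragraph{Intuition.} A large residual can be missing from the gradient for two reasons. Other residuals may cancel it, or few units may be active on its input. Well conditioned inputs exclude the first, whatever the activation pattern. Diversity excludes the second.

\paragraph{Outline.} Section~\ref{sec:sv} proves Theorem~\ref{thm:sv} and bounds the counts. Section~\ref{sec:final} completes the proofs of Theorems~\ref{thm:main} and~\ref{thm:general}.

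\section{Bounding the smallest singular value}\label{sec:sv}

\begin{lemma}\label{lem:count}
For all inputs, $W$ and $v$, we have $s_m(D)^2\ge s_m(X)^2\min_lN_W(x_l)$.
\end{lemma}
\begin{proof}
For every $z\in\RR^m$,
\[
 \nbr{Dz}^2=\sum_k\Bigl\|\sum_lz_l\,\sigma'(w_k^\top x_l)\,x_l\Bigr\|^2
 \ge s_m(X)^2\sum_k\sum_lz_l^2\,\sigma'(w_k^\top x_l)^2
 =s_m(X)^2\sum_lz_l^2N_W(x_l).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sv}]
Column $l$ of $D$ has squared norm $N_W(x_l)$, which gives the upper bound. For the lower bound, generate $X$ by normalizing the columns of a standard Gaussian matrix $Z$. By (F3) with $t=\sqrt d/4$, the singular values of $Z$ lie in $[\sqrt d/2,\,3\sqrt d/2]$ with probability at least $1-2e^{-d/32}$. Its columns then have norm at most $3\sqrt d/2$, so $s_m(X)\ge1/3$. Apply Lemma~\ref{lem:count}.
\end{proof}

\subsection{Active units for most weights}

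\begin{lemma}\label{lem:most}
If $n\ge100d$, then $\Gcal_W$ has measure at least $1-e^{-n/16}$.
\end{lemma}
\begin{proof}
Draw $W$ from $\Fcal_W$ and multiply its units by independent uniform signs, which preserves its law. Condition on the first draw. Almost surely any $d$ units are linearly independent. The hyperplanes $w_k^\perp$ do not depend on the signs, and they cut $\RR^d$ into at most $\sum_{j\le d}\binom nj\le(en/d)^d\le e^{n/16}$ open cells. On each cell $N_W$ is constant, with law $\mathrm{Bin}(n,1/2)$. By (F1) it is below $n/4$ with probability at most $e^{-n/8}$. So with probability at least $1-e^{-n/16}$ it is at least $n/4$ on every cell. Any $x\ne0$ lies in the closure of a cell and on fewer than $d$ hyperplanes, whence $N_W(x)\ge n/4-d\ge n/10$.
\end{proof}

\subsection{Active units for weights of small discrepancy}

\begin{lemma}\label{lem:disc}
For fixed $W$ with nonzero units and uniform $x$, we have $\Pr[N_W(x)<n/10]\le p(W)$.
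\end{lemma}
\begin{proof}
Let $h,h'$ be independent standard Gaussian vectors. For unit vectors $u,z$ we have $\EE\,(z^\top h)\II[u^\top h\ge0]=u^\top z/\sqrt{2\pi}$. By this identity and Cauchy--Schwarz,
\begin{equation}\label{eq:frame}
 \frac1n\sum_k(u_k^\top z)^2-\frac1d=2\pi\,\EE\bigl[\Delta(h,h')(z^\top h)(z^\top h')\bigr]\le2\pi L_2(W).
\end{equation}
Put $\lambda=1/d+2\pi L_2(W)$. Let $\psi(t)=\min\{\sigma(t),1\}$ and
\[
 F(h)=\frac1n\sum_k\psi(u_k^\top h)\le\frac{N_W(h)}n .
\]
By~\eqref{eq:frame}, $\frac1n\sum_k|u_k^\top z|\le\sqrt\lambda$ for every unit $z$, so $F$ is $\sqrt\lambda$-Lipschitz. Moreover,
\[
 \EE F=\int_0^1\Pr[h_1>t]\,dt\ge\int_0^1\Bigl(\frac12-\frac t{\sqrt{2\pi}}\Bigr)dt>\frac3{10}.
\]
Now (F2) with $t=1/5$ gives $\Pr[F<1/10]\le e^{-1/(50\lambda)}=p(W)$. Since $N_W(h)$ has the law of $N_W(x)$, the lemma follows.
\end{proof}

\section{Final bound on generalization error}\label{sec:final}

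\begin{proof}[Proof of Theorems~\ref{thm:main} and~\ref{thm:general}]
In Theorem~\ref{thm:main}, Lemma~\ref{lem:most} bounds the measure of $\Gcal_W$, and $\min_lN_W(x_l)\ge n/10$ on $\Gcal_W$ by definition. In Theorem~\ref{thm:general}, the same inequality fails with probability at most $m\,p(W)$, by Lemma~\ref{lem:disc}. In both cases Theorem~\ref{thm:sv} gives $s_m(D)^2\ge n/90$, and~\eqref{eq:first} gives the training bound with $K=45m/n$.

The passage to the test error is the usual Rademacher argument~\cite{BM}, as in~\cite{XLS}. Let $\Fcal$ be the class of all networks with $W\in\Fcal_W$. Then
\[
 \mathcal R(\Fcal)\le\frac{C_W}m\,\EE\sup_{\nbr u\le1}\Bigl|\sum_l\epsilon_l\sigma(u^\top x_l)\Bigr|
 \le\frac{2C_W}m\,\EE\Bigl\|\sum_l\epsilon_lx_l\Bigr\|\le\frac{2C_W}{\sqrt m}.
\]
The first step is homogeneity. The second removes the absolute value at the cost of a factor $2$, since $u=0$ is allowed, and then removes $\sigma$ by (F4). Put $B=C_W+Y$. As $|f|\le C_W$, the loss $\frac12(f-y)^2$ lies in $[0,B^2/2]$ and is $B$-Lipschitz in $f$. By (F4), with probability at least $1-\delta$, every $f\in\Fcal$ satisfies
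\[
 \frac12\EE\bigl(f(x)-y\bigr)^2-L\le\frac{4B^2}{\sqrt m}+\frac{B^2}2\sqrt{\frac{\log(1/\delta)}{2m}}\le6B^2\sqrt{\frac{\log(1/\delta)}m}.
\]
Adding the failure probabilities completes both proofs.
\end{proof}

\section{Discussions}

\subsection{The original set of diverse weights}

The set proposed in~\cite{XLS} for (A) is defined by
\begin{equation}\label{eq:old}
 L_2(W)^2\le c_g\left(\sqrt{\frac{\log d}{nd}\log\frac1{\delta'}}+\frac1n\log\frac1{\delta'}\right).
\end{equation}
Its measure can also be bounded directly. For random $W$, the function $\Delta$ is an average of $n$ independent centered indicators, so $\EE L_2(W)^2\le1/(4n)$. Replacing one unit changes $L_2(W)$ by at most $1/n$. By (F1), with probability at least $1-\delta'$,
\[
 L_2(W)^2\le\Bigl(\frac1{2\sqrt n}+\sqrt{\frac{\log(1/\delta')}{2n}}\Bigr)^2\le\frac2n\log\frac1{\delta'} .
\]
So $c_g=2$ works, even without the first term of~\eqref{eq:old}. If $d\ge16m$ and $n\ge m\log(1/\delta')$, every $W$ satisfying~\eqref{eq:old} has $L_2(W)=O(m^{-1/4})$. Theorem~\ref{thm:general} then gives each such $W$ the bounds and the probability in (A), with no relation required between $n$ and $d$.

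\subsection{Order of quantifiers}\label{sec:quant}

Small $L_2$ discrepancy does not give a simultaneous guarantee. Let $n\ge m$ and $d=2n$, let all labels be $1$, and let the inputs be linearly independent, as they are almost surely. Choose weights with $L_2(W)^2\le1/(4n)$. Rotate them so that all units are orthogonal to all inputs, which leaves $L_2(W)$ unchanged. Choose $z$ with $z^\top x_l=1$ for all $l$, subtract a small positive multiple of $z$ from each unit, and scale into $\Fcal_W$.

By continuity $L_2(W)^2\le1/(2n)$, so~\eqref{eq:old} holds and $L_2(W)\le(nd)^{-1/4}$. Yet every unit is strictly inactive on every input, so $\nabla L=0$ and $L=1/2$. This is why Theorem~\ref{thm:main} uses a different set from~\eqref{eq:old}.

\subsection{Optimality of the factor $m/n$}

Fix any network $f$, and let $y=f(x)\pm1$ with an independent uniform sign. Then $L=1/2$. The columns of $D$ have squared norm at most $n$, so $\EE\nbr{\nabla L}^2\le n/m$. With probability at least $1/2$, the training bound therefore requires $K\ge m/(4n)$. In particular, (A) and (B) become false if the spectral assumption is dropped and $\beta<1$ is treated as a free parameter.

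\subsection{More samples than dimensions}

A width of order $m$ is thus necessary for (A). A dimension of order $m$ is implied by its hypotheses, but the conclusion holds without it.

\begin{theorem}\label{thm:low}
There are absolute constants $C_0,C_1$ with the following property. Suppose that
\[
 n\ge C_0(m+d)\log(n/\delta'),\qquad d^2\ge C_0(m+d)\log^2(md/\delta).
\]
Then there is a subset of $\Fcal_W$, independent of the data and of measure at least $1-\delta'$, such that with probability at least $1-2\delta$ the bounds~\eqref{eq:goal} hold with $K=C_1m/n$ for all $W$ in the subset and all $v$.
\end{theorem}

The proof is in Appendix~\ref{app}. The hypotheses hold when $n=\tilde\Omega(1/\gamma_m)$ and $d=\tilde\Omega(m^\beta)$ for any $\beta\ge1/2$, with no assumption on the decay of $\gamma_m$. For smaller $\beta$, the choice $n\approx d\approx m^\beta$ in (A) would violate the requirement $nd>m$ of~\cite{XLS}.

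\section{Conclusion}

In the range addressed by Xie, Liang and Song, the conditioning of the extended feature matrix is determined by the input with the fewest active units. Their bounds follow by counting these units, and the resulting factor $m/n$ is optimal. As in their work, nothing is claimed about the path taken by gradient descent. The count in Theorem~\ref{thm:sv} can, however, be evaluated at any trained network in one forward pass.

\appendix
\section{More samples than dimensions: Proof of Theorem~\ref{thm:low}}\label{app}

We compare $D$ with the map $z\mapsto\sum_lz_lx_lx_l^\top$. For the infinite-width kernel this comparison appears in~\cite{OS}, as does the good conditioning of that map. We make it simultaneous by an estimate of the kind used in one-bit compressed sensing~\cite{PV}.

Below, $c$ and $C$ are absolute constants independent of $C_0$, and $C_0$ is taken large. We need four more standard facts.
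\begin{enumerate}
\item[(F5)] A matrix with $N$ independent columns uniform on $\Sph$ has norm at most $C(\sqrt N+\sqrt d+t)/\sqrt d$ with probability at least $1-2e^{-t^2}$~\cite[Theorem 5.39]{V}.
\item[(F6)] A $1$-Lipschitz function on $\Sph$ deviates from its mean by more than $t$ with probability at most $2e^{-cdt^2}$~\cite{BLM}.
\item[(F7)] For $N$ vectors $b$ of norm at most $\rho$ and uniform signs $\epsilon$, we have $\EE\max_b\epsilon^\top b\le\rho\sqrt{2\log N}$ (Massart). Open halfspaces through the origin cut out at most $(n+1)^d$ subsets of $n$ points (Sauer). See~\cite{MRT}.
\item[(F8)] If $S$ is a sum of independent positive semidefinite $m\times m$ matrices of norm at most $R$, and $\EE S\succeq\mu I$, then $S\succeq\mu I/2$ with probability at least $1-me^{-\mu/(8R)}$~\cite{Tropp}.
\end{enumerate}

\paragraph{The comparison.} Let $U=[u_1,\dots,u_n]$. For uniform $u$ and unit $x$, symmetry gives $\EE\,\sigma'(u^\top x)u=\kappa x$. For a standard Gaussian vector $h$ we have $\kappa\,\EE\nbr h=1/\sqrt{2\pi}$, so $\kappa\ge1/\sqrt{2\pi d}$. Define
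\[
 e(x)=\frac1n\sum_k\sigma'(u_k^\top x)u_k-\kappa x,\qquad \tau(W)=\sup_{x\in\Sph}\nbr{e(x)} .
\]
Given $z\in\RR^m$, let $\Gamma$ be the $d\times n$ matrix whose $k$th column is $\sum_lz_l\sigma'(u_k^\top x_l)x_l$. Then $\nbr\Gamma_F=\nbr{Dz}$ and $\Gamma U^\top/n=\sum_lz_lx_l(\kappa x_l+e(x_l))^\top$. Therefore
\begin{equation}\label{eq:compare}
 \frac{\nbr U}n\nbr{Dz}\ge\kappa\Bigl\|\sum_lz_lx_lx_l^\top\Bigr\|_F-\tau(W)\nbr X\nbr z .
\end{equation}

\paragraph{The weights.} For $W$ drawn from $\Fcal_W$, the $u_k$ are independent and uniform. Symmetrization gives
\[
 \EE\tau\le\frac2n\,\EE\sup_x\Bigl\|\sum_k\epsilon_k\sigma'(u_k^\top x)u_k\Bigr\| .
\]
The norm is at most twice the largest inner product with a point $\theta$ of a $1/2$-net of $\Sph$, which can be chosen of size at most $5^d$. Given $U$, there are at most $(5(n+1))^d$ vectors $(\sigma'(u_k^\top x)\,u_k^\top\theta)_k$, each of norm at most $\nbr U$. By (F5), $\EE\nbr U\le C\sqrt{n/d}$, so (F7) gives $\EE\tau\le C\sqrt{(\log n)/n}$. Replacing one unit changes $\tau$ by at most $2/n$. By (F1) and (F5), the weights with
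\[
 \tau(W)\le C\sqrt{\log(n/\delta')/n},\qquad\nbr U\le C\sqrt{n/d}
\]
have measure at least $1-\delta'$. They form the required subset.

\paragraph{The data.} Let $P$ consist of the first $\lfloor d/2\rfloor$ rows of $X$, and $Q$ of the remaining rows $q_j$. The hypotheses give $d\ge C_0\log(md/\delta)$. By (F5) and (F6), the following hold with probability at least $1-\delta/2$:
\begin{itemize}
\item $\nbr P^2\le\nbr X^2\le C(m+d)/d$;
\item every entry of $Q$ has square at most $C\log(md/\delta)/d$;
\item all columns $P_l$ and $Q_l$ have squared norm at least $1/3$.
\end{itemize}
Condition on $P$ and on the absolute values of the entries of $Q$, assuming that they obey their bounds above. The signs of the entries of $Q$ remain independent and uniform. Consider
\[
 S=\sum_j\operatorname{diag}(q_j)P^\top P\operatorname{diag}(q_j).
\]
Its conditional mean is $\operatorname{diag}(\nbr{P_l}^2\nbr{Q_l}^2)\succeq I/9$. Its summands are independent and have norm at most $C(m+d)\log(md/\delta)/d^2\le C/(C_0\log(md/\delta))$. By (F8), $S\succeq I/18$ except with probability $\delta/2$. In that case, keeping only one block of the matrix $\sum_lz_lx_lx_l^\top$ gives
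\[
 \Bigl\|\sum_lz_lx_lx_l^\top\Bigr\|_F^2\ge\nbr{P\operatorname{diag}(z)Q^\top}_F^2=z^\top Sz\ge\frac{\nbr z^2}{18}\qquad\text{for all }z.
\]

\paragraph{Combining the bounds.} The events for the data do not involve $W$, and they hold together with probability at least $1-\delta$. On them, every $W$ in the subset has $\tau(W)\nbr X\le C/\sqrt{C_0d}\le\kappa/10$. The right side of~\eqref{eq:compare} is then at least $\kappa\nbr z/8$, so $s_m(D)\ge\kappa n/(8\nbr U)\ge c\sqrt n$. Inequality~\eqref{eq:first} and the Rademacher bound of Section~\ref{sec:final} complete the proof. \qed

\end{document}
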